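# Retraction-Convex Sets and the Limits of Gradient Projection on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Wu proved that retraction-based gradient projection has stationary limit points on sets that are convex with respect to a retraction. We determine which sets these are. A closed set is $R$-convex for some $C^1$ retraction $R$ if and only if it is locally $C^1$-diffeomorphic to a convex body and lies in a $C^2$ submanifold of the same dimension. In particular, the algorithms apply to every finite system of $C^{1,1}$ inequalities satisfying the Mangasarian–Fromovitz condition. For each weaker concave modulus of continuity of the gradients, we construct two inequalities in the plane that satisfy this condition and admit no suitable retraction. For a compact set that is the closure of its interior, the hypothesis of the constant-stepsize theorem can be met for all smooth objectives exactly when the set is locally geodesically convex in some metric. On a family of planar corners of angle about $\theta$, the best $R$-Lipschitz constant for the coordinate functions is of order $1/\theta$. Finally, suitable convexity bundles make the algorithms arbitrarily slow, or non-convergent, for a linear objective on a half-space.

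## 1 Introduction

This paper studies how far the convergence theory of Xu and Wu [15, 16] can be extended. In Section 2, we classify the feasible sets to which their algorithms apply when the retraction may be chosen freely. In Section 3, we examine the smoothness hypotheses of their theorems and construct examples that limit the possible conclusions. In Section 4, we apply the classification to nonlinear programs and find a sharp regularity threshold.

**Related Work and Our Contributions.** The work in [15] introduces $R$-convex sets and verifies the definition for the product of a ball with two Stiefel manifolds. Its revision [16] adds an example on the sphere, descent lemmas and a global rate. Projection-like retractions on submanifolds are constructed in [2], and retractions for manifolds with corners are used in [4, 17]. To our knowledge, no necessary and sufficient condition for the existence of a retraction with a convexity bundle was known.

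The closest geometric result is due to Lytchak [10], who builds on Reshetnyak [11]. He shows that a set of positive reach is locally $C^{1,1}$-equivalent to a convex body wherever its tangent cone has maximal dimension. We borrow two devices that appear there: the quadratic shear of an epigraph, and the use of Whitney's extension theorem to find an ambient submanifold. Positive reach turns out to be neither necessary nor sufficient for retraction-convexity. Our main task is different: we build a global $C^1$ retraction and a continuous bundle from charts whose derivatives are merely continuous. The conformal change of metric in Theorem 3.2 follows an idea developed by Lierl and Sturm [9].

Lewis, Nicolae and Tian [8] prove that amenable sets, which include $C^1$ Mangasarian–Fromovitz sets, are approximately convex in a smooth sense. Theorem 4.1 shows that such sets need not become convex in any $C^1$ chart. Its mechanism, a non-summable family of corners, is related to the known fact that a semiconcave function with a nonlinear modulus need not be a concave function plus a $C^1$ function [6, Section 2.1].

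For analytic or semialgebraic data, bounded iterates of standard descent methods converge [1, 3], whereas mirror descent with a specially constructed kernel can fail to converge [5]. Proposition 3.6 shows that retraction-based gradient projection can fail to converge with polynomial data.

## 2 A Classification of Retraction-Convex Sets

Throughout, (1) $M$ is a smooth $n$-dimensional Riemannian manifold without boundary, where smooth means $C^\infty$; (2) $C$ is a nonempty closed subset of $M$; (3) submanifolds are embedded, but need not be closed; (4) $B_r$ and $\overline B_r$ are the open and closed balls about the origin; (5) a convex body is a compact convex set with nonempty interior.

**Definition 2.1** ([15, Definition 2.1]). A *retraction* is a $C^1$ map $R:TM\to M$ whose restrictions $R_x=R|_{T_xM}$ satisfy $R_x(0)=x$ and $dR_x|_0=\mathrm{id}$. For $x\in C$, we write
$$P_x=\{v\in T_xM \mid R_x(v)\in C\}.$$

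**Definition 2.2** ([15, Definition 2.3]). An *$R$-convexity bundle* over $C$ is a family of sets $C_x\subset T_xM$, $x\in C$, with the following properties.

1. Each $C_x$ is closed and convex.
2. (Local surjectivity) $0\in C_x\subset P_x$, and $R_x$ maps some open neighborhood of $0$ in $C_x$ homeomorphically onto an open neighborhood of $x$ in $C$.
3. (Projective continuity) The nearest-point projections define a continuous map $(x,v)\mapsto(x,\Pi_{C_x}(v))$ on $TM|_C$.

If such a bundle exists, $C$ is *$R$-convex*. We call $C$ *retraction-convex* if it is $R$-convex for some retraction $R$.

**Definition 2.3.** The set $C$ is *locally convexifiable* if, for each $p\in C$, there are

1. an open neighborhood $U$ of $p$ and a $C^2$ submanifold $N$, of some dimension $m$, with $C\cap U\subset N\subset U$;
2. a $C^1$ diffeomorphism $\varphi$ from $N$ onto an open subset of $\mathbb R^m$;
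3. a convex body $K\subset\mathbb R^m$ with $C\cap U=\varphi^{-1}(K)$.

Our main result is the following.

**Theorem 2.4.** *A closed set is retraction-convex if and only if it is locally convexifiable.*

One step of the proof is useful on its own. It shows that, for full-dimensional sets, projective continuity can always be arranged.

**Proposition 2.5.** *Let $R$ be a retraction. Assume that, for each $x\in C$, the set $P_x\cap\overline B_r$ is a convex body in $T_xM$ for some $r=r(x)>0$. Then $C$ has an $R$-convexity bundle whose fibers lie in the unit balls.*

**Remark 2.6.**

1. The radius in Proposition 2.5 need not be locally bounded away from zero.
2. The two orders of smoothness in Definition 2.3 are different. A $C^1$ retraction with a bundle forces the submanifold to be $C^2$, although the chart need only be $C^1$.
3. The natural formula $R_x(v)=\varphi^{-1}(\varphi(x)+d\varphi_x(v))$ does not prove Theorem 2.4, even locally, because it is in general only continuous in $x$.

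Theorem 2.4 and Proposition 2.5 are proved in Appendix A.

## 3 Limits of the Convergence Results

### 3.1 The algorithms

Given a bundle and a $C^1$ function $f$, the algorithms in [15] iterate
$$d_k=\Pi_{C_{x_k}}(-s_k\nabla f(x_k)),\qquad x_{k+1}=R_{x_k}(\alpha_kd_k). \tag{3.1}$$
There are four stepsize rules, each with a parameter $s>0$. The constant rule takes $(\alpha_k,s_k)=(1,s)$. The limited minimization rule takes $s_k=s$ and minimizes over $\alpha_k\in[0,1]$. The two Armijo rules start from $(1,s)$ and shrink either $\alpha_k$ or $s_k$ until $f(x_{k+1})\le f(x_k)+\sigma\langle\nabla f(x_k),\alpha_kd_k\rangle$, for a fixed $\sigma\in(0,1)$.

**Definition 3.1** ([15, Definition 3.8], [16, Definition 3.4]). The gradient $\nabla f$ is *$R$-Lipschitz* with constant $L$ if
$$|\nabla(f\circ R_x)(v)-\nabla f(x)|\le L|v|\qquad(x\in C,\ v\in C_x).$$
The function $f$ is *retraction-smooth* if, for some $L$,
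$$f(R_x(v))\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2|v|^2\qquad(x\in C,\ v\in C_x).$$

Every limit point of (3.1) is stationary under the three adaptive rules [15, Proposition 3.7]. The same holds under the constant rule if $\nabla f$ is $R$-Lipschitz and $s<2/L$ [15, Proposition 3.9]. The descent analysis in [16] uses retraction-smoothness.

### 3.2 The smoothness hypotheses

We call a compact set *locally geodesically convex* if it contains every sufficiently short geodesic segment whose endpoints it contains.

**Theorem 3.2.** *Assume that $C$ is compact and is the closure of its interior. The following statements are equivalent.*

1. *$C$ is $R$-convex for a smooth retraction $R$.*
2. *For some retraction and bundle, every smooth function has an $R$-Lipschitz gradient.*
3. *For some retraction and bundle, every smooth function is retraction-smooth.*
4. *Definition 2.3 holds with $N=U$ and smooth charts $\varphi$.*
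5. *$C$ is locally geodesically convex for some smooth Riemannian metric on $M$.*

Thus, among these sets, the ones that go beyond geodesic convexity are exactly the ones on which the hypotheses in Definition 3.1 must fail for some smooth objective. Such sets exist. A compact $C^1$ domain that agrees with $\{y\ge-|x|^{3/2}\}$ near the origin is retraction-convex by Theorem 2.4. It violates (4), since it has no smooth supporting curve at the origin.

Even when the conditions of Theorem 3.2 hold locally, a narrow corner can force a large constant on every retraction.

**Proposition 3.3.** *For $0<\theta\le1$, let $C^\theta=\{(x,y)\in\mathbb R^2\mid x\ge0,\ |y|\le\theta x+x^2\}$.*

1. *For every retraction and bundle, a common $R$-Lipschitz constant for the gradients of the two coordinate functions satisfies $L>1/(6\theta)$.*
2. *Some smooth retraction and bundle attain $L=4/\theta$.*

So, for one of these two linear objectives, [15, Proposition 3.9] certifies only stepsizes $s<12\theta$. The curvature of the two sides of $C^\theta$ is at most $2$ for all $\theta$.

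### 3.3 The iterates

In this subsection, (1) $M=\mathbb R^{n-1}\times\mathbb R$, with points $x=(z,t)$; (2) $R_x(v)=x+v$; (3) $C=\{t\ge0\}$; (4) $f(z,t)=t$. Then $\nabla f$ is $R$-Lipschitz with every $L>0$. For any bundle, all four rules produce the same sequence, and the projection inequality gives
$$s(t_k-t_{k+1})\ge|x_{k+1}-x_k|^2. \tag{3.2}$$
The next theorem is a converse.

**Theorem 3.4.** *Let $x_k=(z_k,t_k)$ be a sequence with $t_k\to0$ that satisfies (3.2) strictly for all $k$. Then some bundle, whose fibers are intersections of two half-spaces, makes $\{x_k\}$ the sequence generated from $x_0$ by each of the four rules.*

**Corollary 3.5.** *Let $\varepsilon_k\le s/4$ decrease strictly to $0$. Let $\{z_k\}$ satisfy $|z_{k+1}-z_k|\le s/3$ and $\sum|z_{k+1}-z_k|^2<\infty$. For some bundle and starting point, the iterates are $(z_k,t_k)$ with $t_k\ge\varepsilon_k$ and $t_k\to 0$. In particular, the set of limit points can be $Z\times\{0\}$ for any nonempty compact connected $Z\subset\mathbb R^{n-1}$.*

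Hence no rate for the objective values holds for all bundles. Also, (3.2) gives $\min_{j\le k}|d_j|=O(k^{-1/2})$. For $n\ge2$, horizontal steps of order $k^{-1/2}/\log k$ show that this exponent cannot be improved. Non-convergence persists when the bundle is given by polynomials.

**Proposition 3.6.** *Let $n=3$ and $s=1$, and let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. The sets*
$$C_{(z,t)}=\{(w,\tau)\mid \tau\ge-t,\ \ \tau+t\langle Jz,w\rangle\ge-t^2\}$$
*form a bundle. If $0<|z_0|<1$ and $0<t_0<1/3$, the iterates are bounded and their limit points fill a circle.*

The results of this section are proved in Appendix B.

## 4 Application: A Regularity Threshold for Nonlinear Programs

In this section, $C=\{x\in M\mid g_1(x)\le0,\dots,g_q(x)\le0,\ h(x)=0\}$, where the functions $g_i$ and the map $h:M\to\mathbb R^l$ are $C^1$. The *Mangasarian–Fromovitz condition* (MFCQ) asks that, at each point of $C$, the differential $dh$ be onto and some $v\in\ker dh$ satisfy $dg_i(v)<0$ for all active $i$. The *linear independence condition* (LICQ) asks that the differentials of the components of $h$ and of the active $g_i$ be independent at each point of $C$.

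A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. As $t\downarrow0$, the ratio $\omega(t)/t$ either stays bounded, which is the Lipschitz case, or tends to infinity.

**Theorem 4.1.**

1. *Assume that $h$ is $C^2$. Then $C$ is retraction-convex if LICQ holds, or if MFCQ holds and the $g_i$ are locally $C^{1,1}$.*
2. *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a $C^1$ function $g:\mathbb R\to\mathbb R$ with $|g'(x)-g'(x')|\le\omega(|x-x'|)$ such that the system $y\ge0$, $y\ge g(x)$ satisfies MFCQ but its feasible set is not retraction-convex.*
3. *The $C^{1,1}$ equation $y=x|x|$ satisfies LICQ, but its solution set is not retraction-convex.*

Part (1) extends the stationarity theorem for the adaptive rules to all these programs. Part (2) shows that no choice of retraction extends it to all $C^{1,\alpha}$ Mangasarian–Fromovitz programs, for any $\alpha<1$. Theorem 4.1 is proved in Appendix C.

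## 5 Conclusion and Final Remarks

We have classified the feasible sets of retraction-based gradient projection. Among compact full-dimensional sets, we have identified those on which its smoothness hypotheses can hold for all smooth objectives. Our examples show that rates for objective values, or convergence of the whole sequence, require further assumptions on the bundle.

**Limitations.** The retractions and bundles in Theorem 2.4 are not claimed to be efficiently computable. Proposition 3.3 bounds the $R$-Lipschitz constant; it does not bound the retraction-smoothness constant or the number of iterations. The examples in Section 3.3 use bundles smaller than $C_x=C-x$, which solves the same problem in finitely many steps.

## A Proofs of Results in Section 2

We use the following conventions.

1. $T_C(x)$ is the Bouligand tangent cone. A *normal* at $x$ is a vector $\nu$ with $\langle\nu,u\rangle\le0$ for all $u\in T_C(x)$.
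2. $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.
3. It suffices to define a retraction near the zero section. Composing with $v\mapsto\chi(|v|/r(x))v$, for a small smooth $r>0$, makes it global without changing it near the zero section.
4. The map $(x,v)\mapsto(x,R_x(v))$ is a $C^1$ diffeomorphism near each point of the zero section. We write its local inverse as $(x,y)\mapsto(x,S_x(y))$.
5. Continuity of a family of sets means Painlevé–Kuratowski continuity in local trivializations. It does not depend on the metric.

A finite intersection of continuous families of closed convex sets is continuous wherever the sets share an interior point. Indeed, each shared interior point lies in all nearby members, and such points are dense in the intersection.

### A.1 Two preliminary lemmas

**Lemma A.1.** *Closed convex sets $C_x$ form an $R$-convexity bundle if and only if $C_x\subset P_x$, the sets $C_x$ and $P_x$ agree near $0$, and $x\mapsto C_x$ is continuous.*

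*Proof.* Nonempty closed convex subsets of $\mathbb R^n$ converge exactly when their projections converge pointwise [13, Proposition 4.9]. Projections are non-expansive, so a local orthonormal frame identifies projective continuity with continuity of $C_x$.

Take $r$ so small that $R_x$ is a diffeomorphism on $B_r$. Under local surjectivity, $R_x(C_x\cap B_r)$ is a neighborhood of $x$ in $C$. Injectivity then gives $C_x=P_x$ near $0$. Conversely, this equality gives local surjectivity on $C_x\cap B_r$ for small $r$. ∎

For a unit vector $e$ and $0<\kappa<1$, let $\Gamma(e,\kappa)=\{\tau(e+b)\mid\tau\ge0,\ |b|\le\kappa\}$. Given a closed convex cone $\Gamma$, a map $G$ on a convex set is *$\Gamma$-concave* if
$$G(\lambda v+(1-\lambda)w)-\lambda G(v)-(1-\lambda)G(w)\in\Gamma\qquad(0\le\lambda\le1).$$
This holds if $G$ is $C^2$ and $-D^2G[u,u]\in\Gamma$ everywhere, for all $u$. It is preserved by sums and pointwise limits.

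**Lemma A.2.** *Let $K$ be a convex body, $q\in K$, and $\Gamma$ a closed convex cone with $\Gamma\setminus\{0\}\subset\operatorname{int}T_K(q)$. There is $a>0$ with the following properties.*

1. *If $w\in K$, $u\in\Gamma$, $|w-q|\le a$ and $|u|\le a$, then $w+u\in K$.*
2. *If $G$ is $\Gamma$-concave with values in $q+\overline B_{a/2}$, then $G^{-1}(K)$ is convex.*

*Proof.* As $b\downarrow0$, the open sets $(\operatorname{int}K-q)/b$ increase to $\operatorname{int}T_K(q)$. By compactness, one of them contains all unit vectors $u\in\Gamma$. For this $b$, we have $w+bu\in K$ for all such $u$ and all $w$ near $q$. Convexity gives (1), and (2) follows from (1). ∎

### A.2 Necessity in Theorem 2.4

Fix a bundle and $p\in C$. Choose smooth coordinates with $p=0$ and $E:=\operatorname{span}C_p=\mathbb R^m\times\{0\}$. Let $\pi$ be the coordinate projection onto $E$.

Take $r$ so small that $C_p\cap B_r=P_p\cap B_r$, that $S_x$ inverts $R_x|_{B_r}$ for $x$ near $p$, and that $\pi R_p$ is a diffeomorphism on $E\cap B_r$. Then $N_0=R_p(E\cap B_r)$ is the graph of a $C^1$ map $h$, and it contains $C\cap R_p(B_r)$. If $m=0$ or $m=n$, we are done. Otherwise, we must replace $N_0$ by a $C^2$ submanifold.

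**Step 1: $Dh$ agrees with a $C^1$ map over $C$.** For $x\in C$ near $p$ and $v\in C_x$, the curve $R_x(tv)$ lies in $N_0$ for small $t\ge0$. Hence $C_x\subset T_xN_0$.

Choose a basis $v_1,\dots,v_m$ of $E$ in the relative interior of $C_p\cap B_r$. Put $X_i(x)=S_x(R_p(v_i))$. These are $C^1$ vector fields near $p$, and $X_i(p)=v_i$. We claim that $X_i(x)\in C_x$ for $x\in C$ near $p$.

Let $\Delta\subset C_p\cap B_r$ be an $m$-simplex with $v_i$ in its relative interior. Let $a_x:\Delta\to C_x$ be the affine map that sends each vertex to its projection on $C_x$. As $x\to p$ in $C$, the map $a_x$ tends to the inclusion. So $g_x=S_pR_xa_x$ maps $\Delta$ into $E$ and tends uniformly to the identity.

Apply Brouwer's theorem to $w\mapsto v_i+w-g_x(w)$ on a small closed ball about $v_i$ in $\Delta$. For $x$ near $p$, this gives $w$ with $g_x(w)=v_i$. Thus $X_i(x)=a_x(w)\in C_x$, as claimed.

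Split the matrix $[X_1\cdots X_m]$ into its top $m\times m$ block $Y$ and its bottom block $Z$. The map $G(z)=(ZY^{-1})(z,h(z))$ is $C^1$ near $0$. For small $\rho$, put $K=C_p\cap\overline B_\rho$ and $Q=\pi R_p(K)$. The claim gives $Dh=G$ on $Q$.

**Step 2: extension.** The set $Q$ is a $C^1$-diffeomorphic image of a convex body in $E$. So it is the closure of its interior, and any $z,z'\in Q$ are joined in $Q$ by a $C^1$ path of length $O(|z-z'|)$.

On the interior of $Q$, the bilinear map $DG=D^2h$ is symmetric. By continuity it is symmetric on $Q$. Integrating $Dh=G$ along the paths gives, uniformly on $Q$,
$$h(z')=h(z)+G(z)(z'-z)+\tfrac12DG(z)[z'-z,z'-z]+o(|z'-z|^2).$$
We also have $G(z')=G(z)+DG(z)(z'-z)+o(|z'-z|)$, and $DG$ is continuous. These are the hypotheses of Whitney's extension theorem [14], which provides a $C^2$ map $\tilde h$ on $E$ with $\tilde h=h$ on $Q$.

Definition 2.3 now holds with this $K$ and
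$$U=R_p(B_\rho)\cap\pi^{-1}\big(\pi R_p(E\cap B_\rho)\big),\qquad N=U\cap\operatorname{graph}\tilde h,\qquad\varphi=(\pi R_p|_{E\cap B_r})^{-1}\circ\pi.\qquad∎$$

### A.3 Proof of Proposition 2.5

We first construct a bundle near a given $p\in C$, working in coordinates. We push $P_x$ inward by an amount that vanishes near $0$ and compensates for its non-convexity at every scale. We then take the convex hull.

**Step 1: a uniform inward cone.** Let $K=P_p\cap\overline B_\ell$ be a convex body. Choose $e$ and $\kappa<1/2$ so that Lemma A.2 applies to $K$, $q=0$ and $\Gamma(e,2\kappa)$. Let $a$ be its constant.

Put $\Psi_{xy}=S_xR_y$. Choose $0<r\le\min\{1,\ell/2,a/2\}$ so small that $\Psi_{xy}$ is defined on a neighborhood of $\overline B_{2r}$ for $x,y$ near $p$. Its inverse is $\Psi_{yx}$, and $\Psi_{xy}(v)\in P_x$ if and only if $v\in P_y$. Since $\Psi_{xx}=\mathrm{id}$, there is a continuous nondecreasing $\omega$ with $\omega(0)=0$ such that
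$$|\Psi_{xy}(v)-v|\le\omega(|x-y|),\qquad\|D\Psi_{xy}(v)-I\|\le\omega(|x-y|)\qquad(|v|\le2r).$$
Let $X$ be an open neighborhood of $p$ in $C$ with $\omega(\operatorname{diam}X)\le\kappa r/8$. For $x\in X$,
$$w\in P_x\cap\overline B_r,\quad0\le\tau\le r/2,\quad|b|\le\kappa\quad\Longrightarrow\quad w+\tau(e+b)\in P_x. \tag{A.1}$$
Indeed, $\Psi_{px}$ sends this point to $\Psi_{px}(w)+\tau(e+b')$ with $|b'|\le2\kappa$. That point lies in $K$ by Lemma A.2(1).

**Step 2: the defect of convexity.** Put $r_j=2^{-j}r$ and
$$F_j=\{y\in X\mid P_y\cap\overline B_{2r_j}\text{ is convex}\},\qquad a_j(x)=\min_{0\le i\le j}\frac{3\,\omega(\operatorname{dist}(x,F_i))}{r_i}.$$
We have $p\in F_0$ and $\bigcup_jF_j=X$. So the functions $a_j$ are continuous and nonincreasing in $j$, and for each $x$ they eventually vanish. Also $a_0(p)=0$.

We claim that, for $v,w\in P_x\cap\overline B_{r_j}$ and a unit normal $\nu$ to $P_x$ at $w$,
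$$\langle\nu,v-w\rangle\le a_j(x)|v-w|. \tag{A.2}$$
Fix $i\le j$ and $y\in F_i$, and put $\varepsilon=\omega(|x-y|)$. It suffices to prove the bound with $3\varepsilon/r_i$ in place of $a_j(x)$. This is trivial if $\varepsilon\ge r_i$.

Otherwise, $v'=\Psi_{yx}(v)$ and $w'=\Psi_{yx}(w)$ lie in the convex set $P_y\cap\overline B_{2r_i}$. Hence $u=D\Psi_{xy}(w')(v'-w')$ is tangent to $P_x$ at $w$. The derivative bounds give
$$|u-(v-w)|\le\big(\varepsilon+\varepsilon(1+\varepsilon)\big)|v-w|\le3\varepsilon|v-w|.$$
Since $\langle\nu,u\rangle\le0$ and $r_i\le1$, this proves (A.2).

**Step 3: the local bundle.** Let $\alpha_x(t)=a_j(x)$ for $r_{j+3}<t\le r_{j+2}$, and $\alpha_x(t)=a_0(x)$ for $t>r_2$. Define
$$\eta_x(s)=\frac{12}\kappa\int_0^s\alpha_x(t)\,dt.$$
The function $\eta_x$ is convex and nondecreasing, and it vanishes near $0$. By dominated convergence, it is jointly continuous in $(x,s)$. Moreover,
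$$\eta_x(s)\ge6a_j(x)s/\kappa\qquad(r_{j+2}<s\le r_{j+1}). \tag{A.3}$$

The set $A_x=\Psi_{xp}(P_p\cap\overline B_{r/4})$ lies between $P_x\cap\overline B_{r/8}$ and $P_x\cap\overline B_{r/2}$. On the neighborhood of $p$ where $a_0(x)<\kappa/12$, put
$$C^p_x=\operatorname{conv}\{v+\eta_x(|v|)e\mid v\in A_x\}.$$
This compact convex set depends continuously on $x$ and contains $P_x$ near $0$. It remains to prove that $C_x^p\subset P_x$.

A point of $C_x^p$ has the form $\bar v+\tau e$, where $\bar v=\sum\lambda_iv_i$ is a convex combination of points of $A_x$ and $\tau=\sum\lambda_i\eta_x(|v_i|)\le r/2$. Let $w$ be a nearest point of $P_x$ to $\bar v$, and put $\delta=|\bar v-w|$. Since $0\in P_x$, we have $|w|\le2|\bar v|\le r$. By (A.1), it suffices to show that $\delta\le\kappa\tau$.

Assume $\delta>0$. Then $\bar v\ne0$, and $\nu=(\bar v-w)/\delta$ is a unit normal to $P_x$ at $w$. Put $s_i=\max\{|v_i|,|\bar v|\}$, and choose $j$ with $r_{j+2}<s_i\le r_{j+1}$. Then $v_i,w\in\overline B_{r_j}$ and $|v_i-w|\le3s_i$. By (A.2) and (A.3),
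$$\langle\nu,v_i-w\rangle\le3a_j(x)s_i\le\frac\kappa2\big(\eta_x(|v_i|)+\eta_x(|\bar v|)\big).$$
Average over $i$. The left side becomes $\delta$, and Jensen's inequality gives $\eta_x(|\bar v|)\le\tau$. Therefore $\delta\le\kappa\tau$.

**Step 4: gluing.** Cover $C$ by relatively open sets carrying local bundles $C^i_x$. Take a subordinate locally finite partition of unity $\{\lambda_i\}$, and put $\mu_i=\lambda_i/\max_k\lambda_k$. Using Riemannian unit balls, define
$$C_x=\overline B_1\cap\bigcap_{i:\,\mu_i(x)>0}\big(C^i_x+(1-\mu_i(x))\overline B_1\big).$$
Some $\mu_i(x)$ equals $1$, so $C_x\subset P_x$. Every term contains $P_x$ near $0$, so the terms share an interior point. A term with $\mu_i(x)=0$ contains $\overline B_1$ and may be added wherever it is defined. Thus $C_x$ is locally a finite intersection of continuous families with a common interior point. Lemma A.1 completes the proof. ∎

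### A.4 Sufficiency in Theorem 2.4

We construct retractions locally, patch them, and reduce the general case to the case $m=n$.

**Lemma A.3.** *Assume that Definition 2.3 holds at $p$ with $m=n$. Over some coordinate ball $U$ about $p$, there is a retraction, defined near the zero section, such that $P_x\cap\overline B_r$ is a convex body for each $x\in C\cap U$ and all small $r$.*

*Proof.* Choose $\Gamma=\Gamma(e,\kappa)$ and $a$ as in Lemma A.2, for $K$ and $q=\varphi(p)$. Take $U$ so small that $\varphi(\overline U)\subset q+B_{a/2}$.

Choose polynomial matrix functions $A_j$, $j\ge0$, with $\|A_j-D\varphi\|\le2^{-j}$ on $\overline U$. For $j\ge1$, put $H_j=A_j-A_{j-1}$, so that $\|H_j\|\le3\cdot2^{-j}$. Choose $t_j>0$ with $t_j\|DH_j\|\le2^{-j}$ on $\overline U$.

Let $b(v)=\chi(|v|)v$ and $\psi(v)=\sqrt{1+|v|^2}-1$. The map $b$ has compact support and $D^2\psi$ is positive definite. So there is $c$ with $|D^2b(v)[u,u]|\le c\,D^2\psi(v)[u,u]$ for all $u,v$. Define
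$$G_j(x,v)=t_j\Big(H_j(x)\,b(v/t_j)-\frac{3c}\kappa2^{-j}\psi(v/t_j)\,e\Big),\qquad G(x,v)=\varphi(x)+A_0(x)v+\sum_{j\ge1}G_j(x,v).$$
Each $G_j$ vanishes at $v=0$. Its first derivatives in both $x$ and $v$ are uniformly $O(2^{-j})$. Hence $G$ is $C^1$, with
$$G(x,0)=\varphi(x),\qquad D_vG(x,0)=A_0(x)+\sum_jH_j(x)=D\varphi(x).$$
Therefore $R_x(v)=\varphi^{-1}(G(x,v))$ is a retraction near the zero section.

Put $\tau=(3c/\kappa)2^{-j}t_j^{-1}D^2\psi(v/t_j)[u,u]$. The vector $-D_v^2G_j[u,u]$ differs from $\tau e$ by at most $\kappa\tau$, so it lies in $\Gamma$. Thus $G(x,\cdot)$ is $\Gamma$-concave, and Lemma A.2(2) shows that $P_x$ is convex near $0$. Its interior points accumulate at $0$, because those of $C$ accumulate at $x$. ∎

**Lemma A.4.** *Let $R$ be a retraction on $M$. Let $R'$ be a retraction defined near the zero section over a coordinate ball $U$, and let $\rho\ge0$ be smooth with compact support in $U$. There is a retraction $\tilde R$ such that $\tilde R_x=R_x$ if $\rho(x)=0$, and $\tilde R_x=R'_x$ near $0$ if $\rho(x)>0$.*

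*Proof.* In coordinates, $H=R'-R$ is $C^1$ near the zero section. Both $H$ and its full derivative vanish on the zero section. After replacing $\rho$ by a small multiple, define $\tilde R=R+T$, where
$$T(x,v)=\chi\big(|v|/\rho(x)\big)H(x,v)\quad\text{if }|v|<3\rho(x),$$
and leave $R$ unchanged elsewhere.

Regularity is in question only at points $(x_0,0)$ with $x_0\in U$ and $\rho(x_0)=0$. There $|T|\le|H|=o(|v|)$, so $T$ is differentiable with derivative $0$. The derivative of the cutoff is supported where $\rho(x)\le|v|\le2\rho(x)$, and there it is $O(1/|v|)$. Hence
$$\|DT\|\le\|DH\|+O(|H|/|v|)\longrightarrow0\qquad\text{as }(x,v)\to(x_0,0).$$
So $\tilde R$ is $C^1$. The remaining assertions follow from the formula. ∎

**Lemma A.5.** *If $C$ is locally convexifiable, then it lies in a single $C^2$ submanifold $N$, possibly with components of different dimensions, whose $C^1$ charts identify $C$ locally with convex bodies.*

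*Proof.* The tangent space at $x\in C$ of any submanifold in Definition 2.3 is $E_x=\operatorname{span}T_C(x)$. So $E_x$ is continuous and has locally constant dimension. The parts of $C$ of different dimensions have disjoint open neighborhoods. We may therefore assume that the dimension is a constant $m$.

Near $C$, choose a smooth subbundle $W\subset TM$ complementary to $E$ along $C$. To obtain one, extend the orthogonal projections onto $E_x^\perp$ continuously, approximate them by smooth self-adjoint endomorphisms, and take the spectral subspaces for eigenvalues above $1/2$.

Write a local submanifold $N_i\subset U_i$ about $p_i$ as the zero set of a $C^2$ submersion $F_i:U_i\to\mathbb R^{n-m}$. Choose a smooth trivialization $J_i(x):\mathbb R^{n-m}\to W_x$ that inverts $dF_i|_W$ at $p_i$, and put $\sigma_i=J_iF_i$. After shrinking $U_i$, we have $\langle d\sigma_i(w),w\rangle>0$ for $x\in C\cap U_i$ and $0\ne w\in W_x$.

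Combine the sections $\sigma_i$ by a smooth partition of unity. The resulting $C^2$ section $\sigma$ vanishes on $C$. Along $C$, the map $d\sigma$ is a convex combination of the $d\sigma_i$. So it vanishes on $E_x$ and is invertible on $W_x$. The regular zeros of $\sigma$ therefore form a $C^2$ submanifold $N\supset C$ with $T_xN=E_x$.

Near $p\in C\cap U_i$, both $N$ and $N_i$ are graphs over $E_p$ in a chart. The diffeomorphism that matches the two graphs fixes $C$, so it transfers the chart of $N_i$ to $N$. ∎

*Proof of sufficiency.* First assume $m=n$ everywhere; the case $n=0$ is trivial. Choose functions $\rho_1,\rho_2,\dots$ as in Lemma A.4, supported in balls given by Lemma A.3. We require that their supports be locally finite and that the sets $\{\rho_i>0\}$ cover $C$.

Starting from any retraction, apply Lemma A.4 successively. Only finitely many changes occur over each compact subset of $M$, so the result is a retraction. For $x\in C$, it agrees near $0\in T_xM$ with the local retraction of the last index $i$ for which $\rho_i(x)>0$. Proposition 2.5 supplies a bundle.

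In general, take $N$ from Lemma A.5. Every $C^2$ manifold has a compatible smooth structure [7, Chapter 2]. So the first case gives a $C^1$ retraction $R^N$ on $N$ and a bundle $C^N_x\subset T_xN$.

In a $C^2$ chart $(z,w)$ of $M$ in which $N=\{w=0\}$, the formula $(R^N_z(\dot z),w+\dot w)$ extends $R^N$ to a local $C^1$ retraction on $M$. Cover $C$ by such charts, and use the exponential map over $M\setminus C$. Combine these local retractions $R^i$ with a smooth partition of unity $\{\lambda_i\}$:
$$R_x(v)=\exp_x\Big(\sum_i\lambda_i(x)\exp_x^{-1}R^i_x(v)\Big).$$
This defines a retraction near the zero section, which we make global. There is a continuous $r>0$ such that $R_x=R_x^N$ on $T_xN\cap\overline B_{r(x)}$ for all $x\in C$.

The sets $C_x=C_x^N\cap\overline B_{r(x)}$ are closed and convex, vary continuously, and lie in $P_x$. The map $R_x$ is injective near $0$ and sends every neighborhood of $0$ in $C_x$ onto a neighborhood of $x$ in $C$. Hence $C_x=P_x$ near $0$, and Lemma A.1 applies. ∎

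## B Proofs of Results in Section 3

### B.1 Proof of Theorem 3.2

We use the following theorem of Rockafellar ([12], together with [13, Theorem 6.26]).

> Let $p$ be a boundary point of a closed set $C\subset\mathbb R^n$. If the cones $T_C(x)$, for $x\in C$ near $p$, contain a common open ball, then after a rotation $C$ agrees near $p$ with the epigraph $\{y\ge g(z)\}$ of a Lipschitz function.

If in addition $g+\Lambda|z|^2$ is convex for some $\Lambda$, then the shear $(z,y)\mapsto(z,y+\Lambda|z|^2)$ gives statement (4) at $p$. At interior points, (4) is trivial.

**(1) ⇒ (2) ⇒ (3).** By Lemma A.1 and Proposition 2.5, we may take the fibers in the unit balls. Then compactness and the smoothness of $f\circ R$ give (2). Integration along the segment from $0$ to $v$ gives (3).

**(3) ⇒ (4).** Work in coordinates near $p\in\partial C$. The fiber $C_p$ has nonempty interior. By continuity, the nearby sets $C_x\subset T_C(x)$ contain a common ball. So $C$ is locally the epigraph of an $\ell$-Lipschitz function $g$.

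Apply (3) to the coordinate functions and their negatives, cut off away from $p$. We obtain $|R_x(v)-x-v|\le L|v|^2$ for $x\in C$ near $p$ and small $v\in C_x$, with one constant $L$.

At a boundary point $x=(z,g(z))$, the origin is not interior to $C_x$. Let $\nu$ be a unit normal to $C_x$ at $0$. Every $x'\in C$ close to $x$ equals $R_x(v)$ for some $v\in C_x$ with $|v|\le2|x'-x|$. Hence $\langle\nu,x'-x\rangle\le4L|x'-x|^2$.

Since $g$ is $\ell$-Lipschitz, $\nu$ is a positive multiple of some $(\xi,-1)$ with $|\xi|\le\ell$. With $\Lambda=4L(1+\ell^2)^{3/2}$, we get
$$g(z')\ge g(z)+\langle\xi,z'-z\rangle-\Lambda|z'-z|^2\qquad\text{for }z'\text{ near }z.$$
Thus the continuous function $g+\Lambda|z|^2$ has a local affine support at every point. Such a function is convex. Otherwise it would exceed a chord on some segment, and local support would fail at the last point where the excess is maximal.

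**(5) ⇒ (4).** Fix $p\in\partial C$ and a small open set $O\subset C$ close to $p$. For $x\in C$ near $p$, we have $\exp_x^{-1}(O)\subset T_C(x)$, and in coordinates these sets contain a common ball. So $C$ is again locally a Lipschitz epigraph.

The geodesic midpoint of nearby points $x,x'$ differs from their coordinate midpoint by $O(|x-x'|^2)$. Applying this to boundary points gives
$$g\Big(\frac{z+z'}2\Big)\le\frac{g(z)+g(z')}2+L|z-z'|^2$$
for some $L$. Hence $g+4L|z|^2$ is continuous and midpoint convex, and therefore convex.

**An inward vector field.** Assume (4). By Lemma A.2, each convexifying chart locally carries a constant vector field interior to the tangent cones. A partition of unity gives a compactly supported smooth field $V$ with $V(x)\in\operatorname{int}T_C(x)$ on $C$. In particular, $V\ne0$ on $\partial C$.

Cover $\partial C$ by finitely many balls $U_i$, each relatively compact in a convexifying chart. Choose them, with cones $\Gamma_i$ and constants $a_i$ from Lemma A.2 at their centers, so that $U_i$ has radius less than $a_i/2$ and $V(\overline U_i)\subset\operatorname{int}\Gamma_i$. For any fixed constant in the error term, all large $\Lambda$ satisfy
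$$\Lambda|u|_x^2V(x)+O(|u|^2)\in\operatorname{int}\Gamma_i\qquad(x\in\overline U_i,\ u\ne0). \tag{B.1}$$
This holds for any fixed smooth metric.

**(4) ⇒ (1).** Near the zero section, put $R_x(v)=\exp_x(v-\frac\Lambda2|v|_x^2V(x))$. In the chart of $U_i$, the vector $-D^2R_x(0)[u,u]$ has the form (B.1), with an error term independent of $\Lambda$. So, for large $\Lambda$, the map $R_x$ is $\Gamma_i$-concave near $0$, and $P_x$ is convex near $0$ by Lemma A.2(2). The points of $C$ outside the $U_i$ are interior points. Proposition 2.5 gives (1).

**(4) ⇒ (5).** Let $\Phi_t$ be the flow of $V$. By Lemma A.2(1), $\Phi_\varepsilon(\partial C)\subset\operatorname{int}C$ for small $\varepsilon>0$. Choose a smooth function $\zeta$ that equals $0$ on $\partial C$ and $1$ on $\Phi_\varepsilon(\partial C)$. Then $\phi=\int_0^\varepsilon\zeta\circ\Phi_t\,dt$ satisfies $d\phi(V)=1$ on $\partial C$.

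Choose a metric $g_0$ such that, on a neighborhood $W$ of $\partial C$, the field $V$ is orthogonal to $\ker d\phi$ and $|V|^2=d\phi(V)$. Then $\nabla\phi=V$ on $W$. After reparametrization, the geodesics of $e^{-2\Lambda\phi}g_0$ solve
$$\nabla_{\gamma'}\gamma'=-\Lambda|\gamma'|^2\nabla\phi,$$
where the connection, norm and gradient are those of $g_0$. In $U_i\cap W$, the vector $-\gamma''$ has the form (B.1). So, for large $\Lambda$, such a segment is $\Gamma_i$-concave, and $\gamma^{-1}(C)$ is an interval.

A sufficiently short geodesic that joins points of $C$ and leaves $C$ must meet $\partial C$. It therefore lies in some $U_i\cap W$, which is a contradiction. ∎

### B.2 Proof of Proposition 3.3

(1) The fiber $C_0$ at the origin lies in the tangent cone $\{|v_2|\le\theta v_1\}$, on which $|v|\le\sqrt2v_1$. For $v\in C_0$, each row of $DR_0(v)-I$ has norm at most $L|v|$. Hence the first coordinate of $R_0(v)$ is at least $v_1-Lv_1^2$, and Hadamard's inequality gives $|\det DR_0(v)|\le(1+\sqrt2Lv_1)^2$.

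For small $h$, local surjectivity shows that $C^\theta\cap\{x\le h\}$ is covered by the images of small vectors $v\in C_0$. These vectors satisfy $v_1\le h'$, where $h'=h+Lh^2+O(h^3)$. Comparing areas gives
$$\theta h^2+\tfrac23h^3\le\int_0^{h'}2\theta t(1+\sqrt2Lt)^2\,dt=\theta h^2+\Big(2+\tfrac{4\sqrt2}3\Big)\theta Lh^3+O(h^4).$$
Since $2+4\sqrt2/3<4$, letting $h\to0$ gives $L>1/(6\theta)$.

(2) Put $R_p(v)=p+v-(2/\theta)|v|^2(1,0)$. The gradients of both coordinate functions are $R$-Lipschitz with constant $4/\theta$.

In a neighborhood of $C^\theta$, this set is defined by $c_\pm\le0$, where $c_\pm(x,y)=\pm y-\theta x-x^2$. For $p=(x,y)\in C^\theta$,
$$D^2(c_\pm\circ R_p)(0)[u,u]=-2u_1^2+\frac4\theta(\theta+2x)|u|^2\ge2|u|^2.$$
So $P_p$ is convex near $0$, and its interior points accumulate at $0$. Proposition 2.5 provides the bundle. ∎

### B.3 Proofs of the results in Section 3.3

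Let $e=\nabla f=(0,1)$. Since $f\circ R_x$ is affine, both Armijo rules accept their first trial. If $d_k\ne0$, then $\langle e,d_k\rangle<0$, so limited minimization takes $\alpha_k=1$. Thus every rule gives $x_{k+1}=x_k+\Pi_{C_{x_k}}(-se)$.

*Proof of Theorem 3.4.* Put $d_k=x_{k+1}-x_k$, $\nu_k=d_k+se$ and
$$c_k=-\langle\nu_k,d_k\rangle=s(t_k-t_{k+1})-|d_k|^2>0.$$
The strict inequality also gives $0<t_k-t_{k+1}<s$. So $t_k$ decreases strictly to $0$, and $\langle\nu_k,e\rangle>0$.

Define $\nu(t)$ and $c(t)$ by linear interpolation of the values $\nu_k$ and $c_k$ at $t_k$. Keep them constant for $t\ge t_0$, and set $\nu(0)=se$ and $c(0)=0$. Both are continuous because $d_k\to0$. Let
$$C_{(z,t)}=\{v\mid\langle e,v\rangle\ge-t,\ \ \langle\nu(t),v\rangle\ge-c(t)\}.$$
The vector $e$ is interior to both half-spaces, so the family is continuous. Each fiber lies in $P_{(z,t)}$. It is a neighborhood of $0$ when $t>0$, and it equals $P_{(z,t)}$ when $t=0$. By Lemma A.1, this is a bundle.

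The vector $d_k$ belongs to $C_{x_k}$ and lies on the boundary of the second half-space. The vector $-se-d_k=-\nu_k$ is an outward normal there. Hence $d_k=\Pi_{C_{x_k}}(-se)$. ∎

*Proof of Corollary 3.5.* Put $\delta_k=2|z_{k+1}-z_k|^2/s+\varepsilon_k-\varepsilon_{k+1}$ and $t_k=\sum_{j\ge k}\delta_j\ge\varepsilon_k$. Since $\delta_k<s/2$,
$$s\delta_k-\delta_k^2>s\delta_k/2>|z_{k+1}-z_k|^2.$$
So Theorem 3.4 applies.

Given $Z$, fix $z_0\in Z$. For each $j\ge1$, connectedness provides a polygonal loop based at $z_0$ that stays within $1/j$ of $Z$ and has a vertex within $1/j$ of every point of $Z$. Subdivide it into steps of length at most $s/3$ whose squares sum to at most $2^{-j}$. Concatenating the loops gives the required sequence. ∎

*Proof of Proposition 3.6.* The bundle conditions follow as in the proof of Theorem 3.4. Suppose $0<t<1/3$ and $|z|^2<2$. The projection of $-e$ on the second half-space is
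$$w=\mu tJz,\qquad\tau=-\frac{t^2(1+|z|^2)}{1+t^2|z|^2},\qquad\text{where }\mu=\frac{1-t^2}{1+t^2|z|^2}.$$
We have $t^2\le-\tau\le3t^2<t$. So this point also lies in the first half-space, and it is the projection on the fiber.

Since $w\perp z$, Inequality (3.2) gives $0\le|z_{k+1}|^2-|z_k|^2\le t_k-t_{k+1}$. By induction, $0<t_k<1/3$ and $|z_k|^2\le|z_0|^2+t_0<2$ for all $k$. Thus $|z_k|$ increases to a positive limit.

The bound $t_k-t_{k+1}\ge t_k^2$ gives $t_k\to0$. The bound $t_{k+1}\ge(1-3t_k)t_k$ then forces $\sum t_k=\infty$. At step $k$, the polar angle of $z_k$ increases by $\arctan(\mu_kt_k)$, where $\mu_k\to1$. These increments tend to $0$ and have an infinite sum. So the limit points fill the circle of radius $\lim|z_k|$ in the plane $t=0$. ∎

## C Proof of Theorem 4.1

(1) We verify Definition 2.3 at $p\in C$ and apply Theorem 2.4. Near $p$, the set $N=h^{-1}(0)$ is a $C^2$ submanifold, and the inactive constraints can be ignored. If no constraint is active, we are done. Under LICQ, the active $g_i$ are part of a $C^1$ coordinate system on $N$, in which $C$ is an intersection of coordinate half-spaces.

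Under MFCQ, choose $C^2$ coordinates $(z,y)$ on $N$ with $\partial_yg_i<0$ for all active $i$. By the implicit function theorem, $g_i\le0$ is locally equivalent to $y\ge\gamma_i(z)$, where $\gamma_i$ is $C^{1,1}$. For large $\Lambda$, the function $\max_i\gamma_i+\Lambda|z|^2$ is convex. The shear $(z,y)\mapsto(z,y+\Lambda|z|^2)$ is the required chart.

(2) For $j\ge1$, choose $0<\lambda_j\le2^{-j}$ with $\omega(\lambda_j)\ge2^j\lambda_j$. Form a sequence $\{\ell_k\}$ by listing each $\lambda_j$ exactly $\lceil2^{-j}/\lambda_j\rceil$ times. Then
$$\sum_k\ell_k<\infty,\qquad\sum_k\omega(\ell_k)=\infty.$$
Put $c_k=\sum_{i>k}\ell_i$. Take a smooth function $\beta$ with compact support in $(0,1)$ such that $|\beta''|\le1/2$, $\beta(1/2)=0$ and $b:=\beta'(1/2)>0$. Define
$$g(x)=\sum_k\ell_k\,\omega(\ell_k)\,\beta\Big(\frac{x-c_k}{\ell_k}\Big).$$
The terms have disjoint supports and tend to $0$ in $C^1$, so $g$ is $C^1$.

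Between two points at distance $t$, the derivative of the $k$-th term changes by at most $\frac12\omega(\ell_k)\min\{1,t/\ell_k\}$. This is at most $\frac12\omega(t)$, because $\omega$ is concave and nondecreasing. At most two terms contribute, so $g'$ has modulus $\omega$. The vector $(0,1)$ verifies MFCQ.

The points $p_k=(c_k+\ell_k/2,\,0)$ tend to the origin. At $p_k$, the normal cone of $C=\{y\ge\max(0,g(x))\}$ is generated by $(0,-1)$ and $(b\,\omega(\ell_k),-1)$. Its opening angle is $\arctan(b\,\omega(\ell_k))$, and these angles have an infinite sum.

Suppose that $C$ is retraction-convex. It is the closure of its interior, so Theorem 2.4 gives a $C^1$ diffeomorphism $\varphi$ near the origin that identifies $C$ with a planar convex body $K$. For large $k$, the normal cone of $K$ at $\varphi(p_k)$ is the image of that of $C$ at $p_k$ under $D\varphi(p_k)^{-T}$. These matrices have bounded condition numbers, so the opening angles of the image cones also have an infinite sum.

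However, the normal cones of $K$ at distinct points have disjoint interiors, because a linear functional interior to such a cone has a unique maximizer on $K$. Their opening angles therefore sum to at most $2\pi$. This is a contradiction.

(3) The tangent cone of the curve at the origin is a line. If the curve were retraction-convex, Theorem 2.4 would place it locally in a one-dimensional $C^2$ submanifold. The curve would be open in that submanifold, so $x|x|$ would be $C^2$ near $0$. This is false. ∎
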